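# A SHORT PROOF OF RATE MINIMAXITY IN UNFOLDING SPHERE SIZES FROM BINNED LINEAR SECTIONS

Claude

*Autonomous unpublished manuscript*

*Abstract:* A short, self-contained proof is given of the theorem of Dudek and Szkutnik (2008) on unfolding the distribution of sphere radii from binned linear sections. The unknown function lies in a Sobolev-type ellipsoid of smoothness $a>1/2$ whose radius is below an explicit bound. The experiment size $n$ and the number $N$ of bins, which have equal width in the squared radius, satisfy $n=O(N^{2a+3})$. The risk of their spectral estimator is shown to be of exact order $n^{-2a/(2a+3)}$ throughout the ellipsoid, and no estimator has a maximal risk of smaller order. The result includes the removal of a logarithmic factor due to Szkutnik (2010). The Johnstone-Silverman theory of discretization, on which the original proof rests, is replaced with one application of Bessel's inequality.

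*Key words and phrases:* Binning, Poisson inverse problem, rate minimaxity, spectral estimator, stereology.

## 1. Introduction

Suppose that spheres with Poisson centers and independent random radii in $[0,1]$ are hidden inside a body, and that the body is probed along a straight line. The half-lengths of the chords cut by the spheres form a Poisson process on $[0,1]$ with intensity $2ny\int_y^1u(x)\,dx$. Here $u$ is proportional to the density of the radii and $n$ measures the size of the experiment (see Szkutnik (2007)). The recovery of $u$ is named after Spektor (1950) and Lord and Willis (1951). If $d\mu(x)=x\,dx$ and $f(x)=u(x)/x$, the observed process has intensity $ng$ with respect to $\mu$, where

$$g(y)=(\mathcal Kf)(y)=2\int_y^1f\,d\mu. \tag{1.1}$$

The task is to estimate $f$ from the numbers of points that fall in $N$ bins.

Dudek and Szkutnik (2008), henceforth DS08, constructed a spectral estimator for this task. They considered ellipsoids of smoothness $a>1/2$ and small radius, with the bins of Section 2 and $n=O(N^{2a+3})$. Their Theorem 1 states that the risk of the estimator is of order $n^{-2a/(2a+3)}$, and that this is optimal among linear estimators and optimal up to a logarithmic factor in general. Szkutnik (2010) sharpened the lower bound and removed that factor. Wavelet and kernel estimators for the same problem were studied by Ćmiel (2012) and by Ćmiel, Szkutnik and Wojdyła (2018).

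The analysis of the estimator in DS08 goes through the theory of Johnstone and Silverman (1991), henceforth JS91. All frequencies are sorted into classes that the binning confounds, in order to verify a "matching SVD" assumption. The risk is then exchanged for a surrogate risk. Two results of JS91 are invoked, one on the high-frequency effect and one on the linear minimax risk. Finally, the equation for the smoothing parameter is solved asymptotically in three separate regimes.

None of these steps is needed. The binning error is controlled by Bessel's inequality, whichever frequencies are confounded. The equation for the smoothing parameter need not be solved, because it already bounds both the bias and the variance. The true risk can then be evaluated directly. A single lower bound, proved from the Schwarz inequality, serves for linear and nonlinear estimators alike. No result of the papers above is used in the proofs.

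The contribution is the simpler proof, chiefly that of Section 4, and several ingredients are borrowed. The bases and the estimator come from DS08, with weights of the form introduced by Pinsker (1980). Lemma 1 is a slightly sharper form of Lemma 1 in DS08. Bounding a discretization error through the norm of a projection is familiar from projection methods (cf. Mathé and Pereverzev (2001)). Section 3 follows the hypercube method of Assouad (1983). Its device of perturbing two neighbouring coefficients together is, to the best of my recollection, also that of Szkutnik (2010), and no priority is claimed for it.

Section 2 contains the notation and two trigonometric lemmas. The lower bound is proved in Section 3. The estimator is analysed in Section 4, where the theorem is stated and proved.

## 2. Singular Functions, the Function Class and Binning

All norms and inner products are those of $L^2([0,1],\mu)$. For $\nu=0,1,\dots$, let

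$$\theta_\nu=\frac{(2\nu+1)\pi}{2},\qquad b_\nu=\frac1{\theta_\nu},\qquad \phi_\nu(x)=2\sin(\theta_\nu x^2),\qquad \psi_\nu(y)=2\cos(\theta_\nu y^2).$$

The substitution $t=y^2$ turns $d\mu$ into $dt/2$. It shows at once that $\{\phi_\nu\}$ and $\{\psi_\nu\}$ are orthonormal systems and, since $\cos\theta_\nu=0$, that $\mathcal K\phi_\nu=b_\nu\psi_\nu$.

The function class is

$$\mathcal F_{a,C}=\Big\{\sum_{\nu\ge0}f_\nu\phi_\nu:\ f_0=1,\ \sum_{\nu\ge1}(2\nu+1)^{2a}f_\nu^2\le C^2\Big\},$$

and it is assumed throughout that

$$a>\frac12,\qquad C>0,\qquad \kappa:=C\Big(\sum_{\nu\ge1}(2\nu+1)^{-2a}\Big)^{1/2}<1. \tag{2.1}$$

Write $g_0=b_0\psi_0$, so that $0\le g_0\le4/\pi$ and $\int g_0\,d\mu\le1$. The first lemma shows, in particular, that every $f$ in the class gives a nonnegative intensity.

**Lemma 1.** *Under (2.1), $(1-\kappa)g_0\le\mathcal Kf\le(1+\kappa)g_0$ for all $f\in\mathcal F_{a,C}$.*

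**Proof.** With $z=\pi(1-y^2)/2$,

$$|\psi_\nu(y)|=2|\sin((2\nu+1)z)|\le2(2\nu+1)\sin z=(2\nu+1)\psi_0(y),$$

that is, $|b_\nu\psi_\nu|\le g_0$. Hence $|\mathcal Kf-g_0|\le g_0\sum_{\nu\ge1}|f_\nu|\le\kappa g_0$, by the Schwarz inequality. ∎

The bins are $B_j=\{y:(j-1)/N\le y^2<j/N\}$, $j=1,\dots,N$, and each has measure $1/(2N)$. Put $t_j=(2j-1)/(2N)$. For $0\le\nu<N$, let $\chi_\nu$ be the step function with value $(\chi_\nu)_j=2\cos(\theta_\nu t_j)$ on $B_j$, and let

$$\gamma_\nu=\frac{\sin(\theta_\nu/(2N))}{\theta_\nu/(2N)}.$$

Since $\theta_\nu/(2N)<\pi/2$, we have $2/\pi\le\gamma_\nu\le1$.

**Lemma 2.** *The functions $\chi_0,\dots,\chi_{N-1}$ are orthonormal, and $\langle\psi_k,\chi_\nu\rangle=\gamma_\nu\mathbf 1\{k=\nu\}$ for $0\le k,\nu<N$.*

**Proof.** For integers $0<|p|<2N$, one has $\sum_j\cos(p\pi t_j)=\sin(p\pi)/[2\sin(p\pi/(2N))]=0$. Therefore

$$\langle\chi_k,\chi_\nu\rangle=\frac1N\sum_{j=1}^N\big[\cos((k-\nu)\pi t_j)+\cos((k+\nu+1)\pi t_j)\big]=\mathbf 1\{k=\nu\}.$$

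The $\mu$-average of $\psi_k$ over $B_j$ is $N\int_{(j-1)/N}^{j/N}2\cos(\theta_kt)\,dt=\gamma_k(\chi_k)_j$. As $\chi_\nu$ is constant on the bins, $\langle\psi_k,\chi_\nu\rangle=\gamma_k\langle\chi_k,\chi_\nu\rangle$. ∎

## 3. A Lower Bound for the Risk

The risk of an estimator $\tilde f_n$ with values in $L^2([0,1],\mu)$ is $M(\tilde f_n,f)=E_f\|\tilde f_n-f\|^2$. From now on,

$$m=n^{1/(2a+3)},\qquad\text{so that}\qquad n^{-2a/(2a+3)}=m^{-2a}=m^3/n.$$

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $a$, $C$ and, in Section 4, the constant in $n=O(N^{2a+3})$.

A Poisson process with intensity $ng$, with its points $y_1,\dots,y_s$ listed in random order, has the density $p_g=\exp(-n\int g\,d\mu)\prod_i ng(y_i)$ with respect to $\sum_{s\ge0}\mu^{\otimes s}/s!$. Summing the exponential series gives the usual formula for the affinity,

$$\rho(g,g'):=\int\sqrt{p_gp_{g'}}=\exp\Big(-\frac n2\int\big(\sqrt g-\sqrt{g'}\big)^2d\mu\Big). \tag{3.1}$$

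**Proposition 1.** *Assume (2.1) and $n\ge1$. Every estimator $\tilde f_n$, even one based on the unbinned process, satisfies*

$$\sup_{f\in\mathcal F_{a,C}}M(\tilde f_n,f)\gtrsim n^{-2a/(2a+3)}.$$

**Proof.** Let $d=\lceil m\rceil$ and $\delta=C(4d+1)^{-a-3/2}$. For $\omega\in\{-1,1\}^d$, define

$$f_\omega=\phi_0+\delta\sum_{k=1}^d\omega_k\big[(4k-1)\phi_{2k-1}+(4k+1)\phi_{2k}\big].$$

Then $f_\omega\in\mathcal F_{a,C}$, because $\delta^2\sum_{\nu=1}^{2d}(2\nu+1)^{2a+2}\le C^2$. The operator $\mathcal K$ maps the $k$th bracket to

$$b_0(\psi_{2k-1}+\psi_{2k})(y)=2g_0(y)\cos(2k\pi y^2).$$

Let $\omega$ and $\omega'$ differ in the $k$th coordinate only, and put $g=\mathcal Kf_\omega$ and $g'=\mathcal Kf_{\omega'}$. Then $|g-g'|\le4\delta g_0$. Lemma 1 and the bound $4n\delta^2\le C^2$ give

$$n\int\big(\sqrt g-\sqrt{g'}\big)^2d\mu=n\int\frac{(g-g')^2}{(\sqrt g+\sqrt{g'})^2}\,d\mu\le\frac{4n\delta^2}{1-\kappa}\int g_0\,d\mu\le\frac{C^2}{1-\kappa}.$$

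By (3.1), $\rho(g,g')^2\ge c:=\exp(-C^2/(1-\kappa))$.

Set $T_k=\langle\tilde f_n,\phi_{2k}\rangle/((4k+1)\delta)$ and $R_k(\omega)=E_{f_\omega}(T_k-\omega_k)^2$. Multiply the inequality $2\le|T_k-\omega_k|+|T_k-\omega_k'|$ by $\sqrt{p_gp_{g'}}$ and integrate. The Schwarz inequality yields

$$2\rho(g,g')\le R_k(\omega)^{1/2}+R_k(\omega')^{1/2},$$

and hence $[R_k(\omega)+R_k(\omega')]/2\ge c$. The cube splits into such pairs, so the average of $R_k$ over all $\omega$ is at least $c$. By Bessel's inequality, $M(\tilde f_n,f_\omega)\ge\delta^2\sum_{k=1}^d(4k+1)^2R_k(\omega)$. Averaging over $\omega$, we obtain

$$\max_\omega M(\tilde f_n,f_\omega)\ge c\,\delta^2\sum_{k=1}^d(4k+1)^2\asymp d^{-2a}\asymp m^{-2a}.\qquad∎$$

## 4. The Estimator and its Risk

Let $N\ge2$, let $n_j$ be the count in $B_j$, and put $\tilde Z_\nu=n^{-1}\sum_jn_j(\chi_\nu)_j$. The estimator of DS08 is

$$\hat f_n=\phi_0+\sum_{\nu=1}^{N-1}\frac{w_\nu}{b_\nu\gamma_\nu}\tilde Z_\nu\phi_\nu,\qquad w_\nu=\big(1-\alpha^{1/2}(2\nu+1)^a\big)_+, \tag{4.1}$$

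where $\alpha$ solves

$$\frac1n\sum_{\nu=1}^{N-1}\frac{(2\nu+1)^{2a}}{b_\nu^2\gamma_\nu^2}\Big(\alpha^{-1/2}(2\nu+1)^{-a}-1\Big)_+=C^2. \tag{4.2}$$

The left side decreases continuously and strictly from $\infty$ to $0$ on $(0,3^{-2a}]$ and vanishes afterwards, so the solution exists and is unique. The next lemma contains all that is needed about it.

**Lemma 3.** *Assume (2.1) and $n=O(N^{2a+3})$. For all large $n$,*

$$\alpha\lesssim m^{-2a}\qquad\text{and}\qquad\sum_{\nu=1}^{N-1}\nu^2w_\nu^2\asymp m^3.$$

**Proof.** Write $\alpha=L^{-2a}$, so that $w_\nu=(1-[(2\nu+1)/L]^a)_+$. The $\nu$th summand in (4.2) equals $L^a(b_\nu\gamma_\nu)^{-2}(2\nu+1)^aw_\nu$, and $b_\nu\gamma_\nu\asymp1/\nu$. Thus

$$\sum_{\nu=1}^{N-1}\nu^{a+2}w_\nu\asymp nL^{-a}. \tag{4.3}$$

The weights lie in $[0,1]$ and vanish for $\nu>L$, so the left side is at most $L^{a+3}$. Hence $L\gtrsim m$, which is the first claim. Splitting the sum at $m$ and using (4.3) again,

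$$\sum_{\nu=1}^{N-1}\nu^2w_\nu^2\le\sum_{\nu\le m}\nu^2+m^{-a}\sum_{\nu=1}^{N-1}\nu^{a+2}w_\nu\lesssim m^3+nm^{-2a}=2m^3.$$

Conversely, $w_\nu\ge1-2^{-a}$ for $1\le\nu\le\min(N-1,L/6)$. This minimum is $\gtrsim m$, since both $N\gtrsim m$ and $L\gtrsim m$. These terms alone contribute $\gtrsim m^3$ for large $n$. ∎

**Theorem 1.** *Assume (2.1) and $n=O(N^{2a+3})$. There are constants $c_1,c_2>0$ such that, for all large $n$,*

$$c_1n^{-2a/(2a+3)}\le M(\hat f_n,f)\le c_2n^{-2a/(2a+3)}\qquad\text{for every }f\in\mathcal F_{a,C}. \tag{4.4}$$

*Moreover, $\hat f_n$ is asymptotically rate minimax over $\mathcal F_{a,C}$, with no logarithmic loss, both among all estimators and among linear estimators.*

This contains Theorem 1 of DS08, whose condition on $C$ is the more restrictive $\kappa<2/\pi$.

**Proof.** Since $\hat f_n$ is linear, both minimaxity statements follow from (4.4) and Proposition 1. To prove (4.4), fix $f\in\mathcal F_{a,C}$ and put $g=\mathcal Kf$. The counts are independent Poisson variables with means $n\int_{B_j}g\,d\mu$, so

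$$E_f\tilde Z_\nu=\langle g,\chi_\nu\rangle,\qquad \operatorname{Var}_f\tilde Z_\nu=\frac1n\int\chi_\nu^2\,g\,d\mu.$$

The risk is the sum of the integrated variance and the squared norm of the bias.

*Variance.* The measure $\chi_\nu^2\,d\mu$ has total mass one, and $g\le8/\pi$ by Lemma 1. Since $\chi_\nu^2\le4$ and $\mu\{y:y^2>3/4\}=1/8$, at least half of this mass lies in $\{y:y^2\le3/4\}$. On that set, $g\ge(1-\kappa)(4/\pi)\cos(3\pi/8)>0$, again by Lemma 1. Consequently $\operatorname{Var}_f\tilde Z_\nu\asymp1/n$, uniformly in $\nu$, $N$ and $f$. By Lemma 3,

$$E_f\|\hat f_n-E_f\hat f_n\|^2=\sum_{\nu=1}^{N-1}\frac{w_\nu^2}{b_\nu^2\gamma_\nu^2}\operatorname{Var}_f\tilde Z_\nu\asymp\frac1n\sum_{\nu=1}^{N-1}\nu^2w_\nu^2\asymp m^{-2a}. \tag{4.5}$$

*Bias.* Let $h=\sum_{k\ge N}f_k\phi_k$ be the high-frequency part of $f$. Then

$$\|h\|\le CN^{-a},\qquad\|\mathcal Kh\|\le b_N\|h\|.$$

By Lemma 2, $E_f\tilde Z_\nu=b_\nu\gamma_\nu f_\nu+\langle\mathcal Kh,\chi_\nu\rangle$ for $\nu<N$, and so

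$$E_f\hat f_n-f=-\sum_{\nu=1}^{N-1}(1-w_\nu)f_\nu\phi_\nu-h+\sum_{\nu=1}^{N-1}\frac{w_\nu}{b_\nu\gamma_\nu}\langle\mathcal Kh,\chi_\nu\rangle\phi_\nu.$$

The first sum has norm at most $C\alpha^{1/2}$, because $0\le1-w_\nu\le\alpha^{1/2}(2\nu+1)^a$. In the last sum, $w_\nu\le1$ and $b_\nu\gamma_\nu\ge2b_N/\pi$. Bessel's inequality for the system $\{\chi_\nu\}$ therefore bounds its norm by

$$\frac{\pi}{2b_N}\Big(\sum_{\nu=1}^{N-1}\langle\mathcal Kh,\chi_\nu\rangle^2\Big)^{1/2}\le\frac{\pi}{2b_N}\|\mathcal Kh\|\le\frac\pi2\|h\|.$$

Together with Lemma 3 and $N\gtrsim m$, this gives

$$\|E_f\hat f_n-f\|\le C\alpha^{1/2}+\Big(1+\frac\pi2\Big)CN^{-a}\lesssim m^{-a}. \tag{4.6}$$

The upper bound in (4.4) follows from (4.5) and (4.6), and the lower bound from (4.5) alone. ∎
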